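# The Price of Conformal Prediction with Many Shifted Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

For i.i.d. data, conformal prediction is nearly universal: no valid set predictor is much more efficient than a conformal one. We determine, up to a logarithmic factor, what becomes of this principle when calibration data come from $K$ sources whose likelihood ratios to the target are known up to normalization. Every valid predictor can be converted into a weighted conformal predictor of the same level that uses $O(K\log K)$ times as many samples and excludes every candidate label almost as often, under every target distribution. No bound on the likelihood ratios is needed. A factor $\Omega(K)$ is necessary. A polynomial loss remains even against competitors that are nearly optimal at every distribution. With unboundedly many sources, all conformal predictors can be inconsistent while another valid predictor is uniformly consistent.

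## 1 Introduction

Calibration data are often collected from many hospitals, devices or experiments, each of which samples the target population with its own bias. Weighted conformal prediction [18] is the standard way to obtain finite-sample coverage in this situation. It pools the calibration data with a hypothesized test point, and weights each point by the probability that it is the test point. The likelihood ratios need only be known up to constants.

Coverage alone does not justify a method, since another valid method might return much smaller sets. For i.i.d. data, this concern is answered by **universality**: a valid predictor can improve on conformal prediction only by a limited amount [12, 22]. Under distribution shift there is a new reason for doubt. The pooled sample does not record which source produced which point, and this record can be informative. To our knowledge, it has been open whether weighted conformal prediction is universal in any quantitative sense.

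**Problem formulation.** Let $\mathcal Z$ be a measurable space of feature–label pairs, with measurable singletons. There are $K$ sources with known measurable weights $\lambda_1,\dots,\lambda_K:\mathcal Z\to(0,\infty)$, and we set $\lambda_0\equiv1$. Write $P(f)=\int f\,dP$. The unknown target $P$ belongs to the class $\mathcal P$ of distributions with $P(\lambda_k)<\infty$ for all $k$. Source $k$ supplies $n_k\ge1$ independent observations from

$$P_k(dz)=(P\circ\lambda_k)(dz)=\frac{\lambda_k(z)P(dz)}{P(\lambda_k)}.$$

With $n=(n_1,\dots,n_K)$, the calibration data $D$ have law $P^{(n)}=\bigotimes_kP_k^{\otimes n_k}$.

A predictor is a measurable function $\psi(z;D)\in[0,1]$. For $z=(x,y)$, it is the probability that $y$ is left out of the prediction set at $x$. Its *exclusion rate* is $\bar\psi_P(z)=\mathbb E\,\psi(z;D)$. It is *valid* at level $\alpha\in(0,1)$ if

$$P(\bar\psi_P)\le\alpha\qquad\text{for all }P\in\mathcal P. \tag{1}$$

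The expected size of the set under a measure $\nu$ is $\nu(1-\bar\psi_P)$, so a pointwise comparison of exclusion rates covers all such notions of size.

Fix $\varepsilon\in(0,1)$. The **price** $t^*(K)$ is the smallest integer $t$ with the following property. For every $\mathcal Z$, all weights, every $n$, and every valid $\psi$ using sample sizes $n$, some conformal predictor $\psi^{\rm c}$ of level $\alpha$ using sample sizes $tn$ satisfies

$$\bar\psi^{\rm c}_P(z)\ge\bar\psi_P(z)-\varepsilon\qquad\text{for all }P\in\mathcal P,\ z\in\mathcal Z. \tag{2}$$

Here "conformal" has the broad meaning given in Section 2.1.

**Contributions.**

- We prove that
$$(1-\alpha-\varepsilon)K\ \le\ t^*(K)\ \le\ \Big\lceil\frac{32K}{\varepsilon^2}\log\frac{4(K+1)}{\varepsilon}\Big\rceil+\Big\lceil\frac{8}{\varepsilon^2}\log\frac4{\alpha\varepsilon}\Big\rceil .$$
The upper bound comes from an explicit conversion. It does not depend on the sample space, the sample sizes or the overlap between sources.
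- We show that the ordinary weighted conformal p-value, given $O(K\log K)$ times as many samples, matches the uniform accuracy of any estimator of the oracle p-value up to a factor two.
- We construct problems in which one valid predictor is nearly optimal at every distribution, but conformal predictors need $\Omega(\sqrt K/\log^3K)$ times as many samples. With infinitely many sources, they can all be inconsistent.

**Related work.** Conformal predictors essentially exhaust the methods that are valid under exchangeability [23, 2], and Tibshirani, Barber and Ramdas [19] revisit universality through hypothesis testing. The comparison with the larger class of methods valid for i.i.d. data is due to Nouretdinov, V'yugin and Gammerman [12] and Vovk [22], and is the closest earlier work. They treat unshifted data, keep the sample fixed and allow a loss in the significance level. We keep the level fixed and allow a larger sample.

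Weighted conformal prediction was introduced in [18], and its validity theory was extended in [16, 4]. Specific multi-source procedures are analyzed in [14, 5, 24, 21], and limit laws for one shifted source are derived in [15]. We instead compare with all valid predictors. Our competitors have exactly the information that weighted conformal prediction has. In particular, they do not know the constants $P(\lambda_k)$.

For general weights, Barber, Candès, Ramdas and Tibshirani [3] study convergence of the weighted empirical distribution, and Tang [17] gives finite de Finetti bounds. On general spaces, their positive results use $\sum_i\inf\lambda_i/\sup\lambda_i$, possibly after a common rescaling. This sum can be arbitrarily small when the target is easy to learn. The sampling model itself is the selection bias model of Vardi [20], whose asymptotics for fixed $K$ are classical [10].

## 2 Methodology

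### 2.1 Weighted conformal prediction with several sources

Number the calibration points $1,\dots,N$, and let $k(i)$ be the source of point $i$. The test point has index $0$, with $k(0)=0$. For a tuple $\mathbf z=(z_0,\dots,z_N)$ and a permutation $\pi$ of its indices, put

$$W(\mathbf z)=\prod_{i=0}^N\lambda_{k(i)}(z_i),\qquad \mathbf z_\pi=(z_{\pi(0)},\dots,z_{\pi(N)}).$$

A distribution is *weighted exchangeable* if it has density $W$ with respect to a permutation-invariant measure. The law $P\otimes P^{(n)}$ is an example. For $\mathbf z=(z,D)$, the *conformal distribution* is

$$R_{z,D}=\frac{\sum_\pi W(\mathbf z_\pi)\,\delta_{z_{\pi(0)}}}{\sum_\pi W(\mathbf z_\pi)}.$$

It does not depend on the order of the tuple. Given a score $s$, the method of [18] excludes $z$ when the p-value $R_{z,D}\{s\ge s(z)\}$ is at most $\alpha$.

We call a predictor *conformal* of level $\alpha$ if

$$\sum_\pi W(\mathbf z_\pi)\psi(\mathbf z_\pi)\le\alpha\sum_\pi W(\mathbf z_\pi)\qquad\text{for every tuple }\mathbf z. \tag{3}$$

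This includes the method of [18] with any score, even one chosen with knowledge of $P$. The following standard facts show how broad the class is.

**Lemma 2.1.**

*(i) A predictor is conformal if and only if its miscoverage is at most $\alpha$ under every weighted exchangeable law. In that case, under any such law, $\mathbb E[\psi\mathbf 1_E]\le\alpha\,\mathbb P(E)$ for every permutation-invariant event $E$.*

*(ii) A predictor whose miscoverage equals $\alpha$ for all $P\in\mathcal P$ is conformal.*

*(iii) It suffices to verify (3) with both sums restricted to the permutations that fix each position in a given set of calibration positions.*

### 2.2 Converting a valid predictor into a conformal predictor

Let $\psi$ be valid with sample sizes $n$. Put $\tau=\varepsilon/4$ and

$$m=\Big\lceil\frac1{2\tau^2}\log\frac1{\alpha\tau}\Big\rceil,\qquad t=\Big\lceil\frac{2K}{\tau^2}\log\frac{K+1}{\tau}\Big\rceil .$$

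Step 1. Split data of sizes $(m+t)n$ into batches $D^1,\dots,D^m$ of sizes $n$ and a remainder $D$ of sizes $tn$.

Step 2. Form the score $G(z)=\big(m^{-1}\sum_{i=1}^m\psi(z;D^i)-2\tau\big)_+$.

Step 3. Exclude $z$ with probability

$$\psi^{\rm c}(z)=G(z)\,\frac{\alpha}{\max\{\alpha,\ R_{z,D}(G)\}}. \tag{4}$$

Step 3 enforces (3) whatever the quality of the score. The difficulty is to show that it rarely reduces $G$ by much.

### 2.3 Theoretical Analysis

Let

$$\mathcal N_\tau(P)=\big\{P'\in\mathcal P:\ d_{\rm TV}(P'^{(n)},P^{(n)})\le\tau\big\}$$

be the set of targets that are hard to distinguish from $P$ with sample sizes $n$. Our central result says that, in any fixed direction, the conformal distribution of a larger sample rarely goes beyond this set.

**Theorem 2.2** (Localization)**.** *Let $\tau,\delta\in(0,1/2]$, and let $t\ge2K\tau^{-2}\log\{(K+1)/\delta\}$ be an integer. Let $P\in\mathcal P$ and $D\sim P^{(tn)}$. For every $z\in\mathcal Z$ and every bounded measurable $f$,*

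$$\mathbb P\Big(R_{z,D}(f)>\sup_{P'\in\mathcal N_\tau(P)}P'(f)\Big)<\delta .$$

The point $z$ is arbitrary and may lie outside the support of $P$. This is what allows us to control the exclusion of false labels.

**Remark 2.3.** The proof treats $R_{z,D}$ as a candidate target. Being finitely supported, it may be easy to distinguish from $P$, so we average it over the event in the theorem. Averaging does not commute with tilting by $\lambda_k$, because each term acquires the factor $R_{z,D}(\lambda_k)$, which can fluctuate without bound. We choose the averaging weights to balance all these factors at once. An inequality for matchings then shows that the average is indistinguishable from $P$.

**Theorem 2.4** (Universality)**.** *For every valid $\psi$, the predictor (4) is conformal of level $\alpha$ and satisfies (2). Hence $t^*(K)\le m+t$.*

Theorem 2.2 also applies to the unmodified method of [18].

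**Corollary 2.5.** *Let $f$ be bounded and measurable. Suppose that some estimator $\widehat\mu$ using sample sizes $n$ satisfies $\mathbb P(|\widehat\mu-P(f)|>\xi)\le1/5$ for all $P\in\mathcal P$. If $\delta\le1/2$ and $t\ge8K\log\{(K+1)/\delta\}$ is an integer, then for all $P\in\mathcal P$ and all $z$, with $D\sim P^{(tn)}$,*

$$\mathbb P\big(|R_{z,D}(f)-P(f)|>2\xi\big)\le2\delta .$$

For $f=\mathbf 1\{s\ge s(z)\}$, this compares the weighted conformal p-value with the oracle p-value. The conformal method needs no knowledge of $\widehat\mu$.

## 3 Lower Bounds

The predictor $\psi\equiv\alpha$ is valid and ignores the data. An exclusion rate close to $\alpha$ is therefore trivial.

### 3.1 A linear price is necessary

**Theorem 3.1.** *For every $K\ge1$ and $\gamma>0$, there are a finite space, $K$ weights, a point $b$ and a target $P$ with the following properties. Some valid predictor using one observation per source has $\bar\psi_P(b)\ge1-\gamma$. Every conformal predictor using $t$ observations per source has*

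$$\bar\psi^{\rm c}_P(b)\le\alpha+t/K+\gamma .$$

*Consequently $t^*(K)\ge(1-\alpha-\varepsilon)K$.*

### 3.2 Uniformly optimal competitors

The competitor in Theorem 3.1 is efficient only at some targets. We now require it to be efficient at all of them. Validity forces $\bar\psi_P(b)\le\min\{1,\alpha/P(b)\}$, where $P(b)$ is the mass of $b$ and the bound is read as $1$ when $P(b)=0$. Call a valid predictor *$\varepsilon$-optimal at $b$* if it attains this bound within $\varepsilon$ for every $P\in\mathcal P$.

**Theorem 3.2.** *There is a universal constant $c>0$ such that the following hold for all $\alpha,\varepsilon\in(0,1)$.*

*(i) For all sufficiently large $K$, there are a finite space, at most $K$ weights and a point $b$ for which a predictor using one observation per source is $\varepsilon$-optimal at $b$. There is also a target with $P(b)=\alpha/2$ at which every conformal predictor using $t\le c\sqrt K/\log^3K$ observations per source has $\bar\psi^{\rm c}_P(b)\le\alpha+\varepsilon$.*

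*(ii) There are a countable space, an infinite sequence of weights and a point $b$ for which, given one observation from each of the first $K$ sources, some predictor is $\varepsilon_K$-optimal at $b$, with $\varepsilon_K\to0$. There is also a single target with $P(b)=\alpha/2$ at which every conformal predictor has $\bar\psi^{\rm c}_P(b)\le\alpha+\varepsilon$ for every $K$.*

By Lemma 2.1(ii), both lower bounds also apply to every method with exact coverage $1-\alpha$ on $\mathcal P$, however it is derived.

The construction joins $b$ to the rest of the space by many long chains of sources. Each chain gives a noisy but almost unbiased estimate of a log-odds, as in path sampling [8], and averaging over chains removes the noise. However, the pooled sample reveals whether the test point is $b$, and Lemma 2.1(i) then forces coverage conditionally on that event. This recovery from an unordered sample is related to failures of the exchangeable zero–one law [1] and to rigidity of perturbed lattices [13].

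## 4 Conclusion

The worst-case price of conformal calibration is the number of sources, up to a logarithmic factor. With a bounded number of sources, conformal predictors match every valid method using a constant factor more data, however severe the shifts are. With many sources, methods that use independence can be far more efficient than any method whose guarantee rests on weighted exchangeability alone.

## A Technical Appendices

### A.1 Auxiliary Results

#### A.1.1 An inequality for matchings

Fix $\mathbf z=(z,D)$ and a source $k\ge1$ with $N_k$ calibration positions. Assign the points of $D$ bijectively to the calibration positions, with probability proportional to the product of their weights. Let $r_{k,j}(D)$ be the probability that point $j$ is assigned to source $k$.

**Lemma A.1.** *As measures, $R_{z,D}\circ\lambda_k\ge(N_k+1)^{-1}\sum_{j=1}^Nr_{k,j}(D)\,\delta_{z_j}$.*

This follows from a Rayleigh inequality of the kind known for monomer–dimer systems [11, 6]. We include a proof by the usual path-switching argument.

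*Proof.* Call the calibration positions outside source $k$ *rows*, and the indices $0,\dots,N$ *columns*. For a set $I$ of columns, define

$$q(I)=\sum_M\ \prod_{\text{rows }i}\lambda_{k(i)}(z_{M(i)})\prod_{j\notin I\cup\,\mathrm{range}(M)}\lambda_k(z_j),$$

where $M$ ranges over injections from the rows to the columns outside $I$.

The permutations with $\pi(0)=j$ have total weight $N_k!\,q(\{j\})$. Each injection leaves $N_k+1$ columns unused, so $\sum_j\lambda_k(z_j)q(\{j\})=(N_k+1)q(\emptyset)$. Therefore

$$R_{z,D}\circ\lambda_k=\frac1{N_k+1}\sum_{j=0}^N\frac{\lambda_k(z_j)q(\{j\})}{q(\emptyset)}\,\delta_{z_j},\qquad r_{k,j}=\frac{\lambda_k(z_j)q(\{0,j\})}{q(\{0\})}.$$

It remains to show that $q(\emptyset)\,q(\{0,j\})\le q(\{0\})\,q(\{j\})$ for $j\ne0$.

Take a pair $(M,M')$ counted on the left, so that $M'$ avoids $0$ and $j$. In the multigraph formed by the two matchings, every row has degree two and column $0$ has degree at most one. The component of $0$ is thus an alternating path, possibly trivial, that ends at a column $e$ unused by $M$. Every column on it other than $0$ is used by $M'$, so it does not contain $j$.

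Exchange the two matchings along this path. The first now avoids $0$, and the second avoids $j$. The edge factors are unchanged, and the factor $\lambda_k(z_e)$ moves from the first matching to the second. So the product of the weights is preserved. The multigraph is unchanged, so the exchange can be undone, and the map is injective. $\square$

#### A.1.2 Balancing the normalizers

The equations below are those of Vardi's estimator and of reverse logistic regression [20, 9]. We apply them to functions of an entire data set.

**Lemma A.2.** *For any positive random variables $A_0,\dots,A_K$, there are constants $c_0,\dots,c_K>0$ such that*

$$\mathbb E\,\frac{c_kA_k}{\sum_lc_lA_l}=\frac1{K+1}\qquad\text{for every }k.$$

*Proof.* Let $w_l=A_l/\sum_iA_i$ and

$$U(u)=\mathbb E\log\sum_le^{u_l}w_l-\frac1{K+1}\sum_lu_l .$$

The logarithm lies between $\min_lu_l$ and $\max_lu_l$ and has bounded gradient. Hence $U$ is finite and can be differentiated under the expectation. Adding a constant to all coordinates does not change $U$.

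If $\max_lu_l=0$ and $\min_lu_l=-v$, then

$$U(u)\ge\frac{v}{K+1}-\max_l\mathbb E\min\{-\log w_l,\ v\}.$$

The last term is $o(v)$ as $v\to\infty$, by dominated convergence. So $U$ attains its minimum. The equations $\nabla U=0$ give the claim with $c_l=e^{u_l}$. $\square$

#### A.1.3 A block of chains

Let $\mathcal Z$ be countable. Suppose that it contains a point $a$, a finite set $T$ of *terminals* with $b\in T$ and $a\notin T$, and further distinct *internal points* $u_{y,r,l}$ for $y\in T$, $r\in[L]$ and $l\in[L-1]$. Put

$$\ell=\lceil\log L\rceil,\qquad\beta=L^{-13},\qquad\eta=L^{-18}.$$

Chain $(y,r)$ has *cells* $C_0=\mathcal Z\setminus T$, $C_l=\{u_{y,r,l}\}$ for $0<l<L$, and $C_L=\{y\}$. The block has two kinds of sources.

- **Links.** For each chain, each $l\in[L]$ and each integer $|j|\le17\ell^2$, there is a source with weight $\mathbf 1_{C_{l-1}}+e^{j/\ell}\mathbf 1_{C_l}+\eta$.
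- **Probes.** For each distinct cell $C$, there are $4\ell$ sources with weight $\mathbf 1_C+\beta$.

There are at most $39|T|L^2\ell^2$ sources. The *representative* of $C_0$ is $a$, and that of any other cell is its only point. An observation is *stray* if it is not the representative of a cell appearing in the weight of its source.

**Lemma A.3.** *Let $L$ be sufficiently large in terms of $|T|$.*

*(a) With one observation per source, some estimator $\widehat p\in[0,1]$ satisfies $\mathbb E(\widehat p-P(b))^2\le4|T|/\ell$ for every $P$.*

*(b) Fix $P$ with $P(a)\ge1/4$ and $P(C_0\setminus\{a\})\le L^{-5}$, with mass $L^{-8}$ at each internal point and at least $L^{-8}$ at each terminal. Draw $t\le L/(52\ell^2)$ observations per source. With probability at least $1-10|T|/L$, no observation is stray, and the counts at the terminals equal a fixed function of the counts at the internal points.*

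*Proof.* **Part 1: a nearly linear response.** Let $\sigma(x)=1/(1+e^{-x})$ and $\Gamma(d)=\sum_{|j|\le17\ell^2}\sigma(d+j/\ell)$. The Fourier transform of $\sigma'$ is $\pi\omega/\sinh(\pi\omega)\le2e^{-\pi|\omega|/2}$. Poisson summation gives

$$\Big|\ell^{-1}\sum_{j\in\mathbb Z}\sigma'(d+j/\ell)-1\Big|\le4\sum_{i\ge1}e^{-\pi^2i\ell}\le5e^{-9\ell}.$$

Since $\sigma'(x)\le e^{-|x|}$, the terms with $|j|>17\ell^2$ sum to at most $2\ell e^{|d|-17\ell}$. Hence

$$|\Gamma'(d)/\ell-1|\le3L^{-3}\qquad\text{for }|d|\le14\ell. \tag{5}$$

**Part 2: proof of (a).** First suppose that every cell has mass at least $\beta$. On a given chain, put

$$d_l=\log P(C_l)-\log\{P(C_{l-1})+\eta\}.$$

Then $|d_l|\le14\ell$. Moreover, $\sum_ld_l$ differs from $\theta_y=\log\{P(y)/P(C_0)\}$ by at most $L\eta/\beta=L^{-4}$.

For the observation $Z$ of a link source $(l,j)$ with weight $\lambda$, let $Y_{l,j}=e^{j/\ell}\mathbf 1_{C_l}(Z)/\lambda(Z)$. This variable lies in $[0,1]$ and has mean $\sigma(d_l+j/\ell)$, so its variance is at most $\sigma'(d_l+j/\ell)$. By (5), the estimator

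$$\widehat d_l=\frac1\ell\Big\{\sum_jY_{l,j}-\Gamma(0)\Big\}$$

of $d_l$ has absolute bias at most $42\ell L^{-3}$ and variance at most $2/\ell$.

Let $\widehat\theta_y$ be the average of $\sum_l\widehat d_l$ over the $L$ chains ending at $y$. Its variance is at most $2/\ell$ and its absolute bias at most $42\ell L^{-2}+L^{-4}$. So $\mathbb E(\widehat\theta_y-\theta_y)^2\le3/\ell$. Now

$$P(b)=F(\theta):=\frac{e^{\theta_b}}{1+\sum_{y\in T}e^{\theta_y}},$$

and $F$ is $1$-Lipschitz in the maximum norm. Thus $F(\widehat\theta)$ has mean squared error at most $3|T|/\ell$.

To handle all $P$, keep each probe observation $Z$ independently with probability $\beta/\lambda(Z)$, where $\lambda$ is the weight of its source. Given which observations are kept, they are i.i.d. from $P$. If at least $\ell$ are kept, let $\widehat p$ be the frequency of $b$ among them. This case contributes at most $1/(4\ell)$ to the mean squared error. Otherwise let $\widehat p=F(\widehat\theta)$.

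If some cell $C$ has mass below $\beta$, each of its $4\ell$ probes is kept with probability $\beta/\{P(C)+\beta\}\ge1/2$. By Chebyshev's inequality, fewer than $\ell$ are kept with probability at most $1/\ell$. For every $P$, the mean squared error is therefore at most $4|T|/\ell$. Averaging over the auxiliary coins makes $\widehat p$ deterministic without increasing this error.

**Part 3: proof of (b).** An observation from a source involving $C_0$ is stray with probability at most $(L^{-5}+\beta)/P(a)\le8L^{-5}$. For any other source, the probability is at most $\beta/L^{-8}=L^{-5}$. There are at most $L^4$ observations, so some observation is stray with probability at most $8/L$.

On a given chain, let $S_l$ count the observations from the sources of link $l$ that equal the representative of $C_l$. For source $(l,j)$, with weight $\lambda$, the probability of this event exceeds $\sigma(d_l+j/\ell)$ by

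$$\frac{P(C_l)(\mathbf 1\{l=1\}+\eta)}{P(\lambda)}\le8L^{-8}.$$

Together with (5), this gives $\operatorname{Var}(S_l)\le3t\ell$. Bernstein's inequality yields

$$\mathbb P\Big(\Big|\sum_l(S_l-\mathbb ES_l)\Big|\ge\frac L2\Big)\le2\exp\Big(-\frac{L}{26t\ell}\Big)\le2L^{-2}.$$

There are $|T|L$ chains. With probability at least $1-10|T|/L$, there is thus no stray observation and no such deviation.

On this event, the count at the $l$-th internal point of a chain is

$$S_l+\{t(34\ell^2+1)-S_{l+1}\}+4t\ell .$$

These counts determine every difference $S_l-S_L$, and hence determine $\sum_lS_l-LS_L$. At most one integer value of $S_L$ puts $\sum_lS_l$ at distance less than $L/2$ from its mean. So $S_L$ is determined. The count at a terminal $y$ is $4t\ell$ plus the sum of $S_L$ over the chains ending at $y$. $\square$

### A.2 Proofs

#### A.2.1 Proof of Lemma 2.1

(i) Let a law have density $W$ with respect to an invariant measure $\bar Q$, and let $E$ be invariant. Then

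$$\mathbb E[(\psi-\alpha)\mathbf 1_E]=\int_E\frac1{(N+1)!}\sum_\pi W(\mathbf z_\pi)\{\psi(\mathbf z_\pi)-\alpha\}\,d\bar Q,$$

which is nonpositive under (3). Conversely, the law that selects $\mathbf z_\pi$ with probability proportional to $W(\mathbf z_\pi)$ is weighted exchangeable, and validity under it is (3).

(ii) Fix a tuple with set of values $V$, and let $P$ have positive masses $(p_v)_{v\in V}$. Exact coverage says that

$$\sum_{\mathbf y\in V^{N+1}}W(\mathbf y)\{\psi(\mathbf y)-\alpha\}\prod_ip_{y_i}=0 .$$

By homogeneity, this polynomial vanishes on the positive orthant, so all its coefficients vanish. The coefficient of $\prod_ip_{z_i}$ gives equality in (3).

(iii) These permutations form a subgroup. The sum over one of its left cosets is the restricted sum for a rearranged tuple. Adding the inequalities over all cosets gives (3). $\square$

#### A.2.2 Proof of Theorem 2.2

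Write $R=R_{z,D}$ and $N_k=tn_k$. Let $E$ be the event in the theorem, and suppose that $\mathbb P(E)\ge\delta$.

**Part 1: an alternative target.** Put $A_k=R(\lambda_k)>0$ for $k=0,\dots,K$, so that $A_0=1$. Take $c_0,\dots,c_K$ from Lemma A.2, applied conditionally on $E$. Define

$$h=\frac{\mathbf 1_E}{\sum_lc_lA_l},\qquad P'=\frac{\mathbb E[hR]}{\mathbb E h},\qquad\rho_k=\frac{hA_k}{\mathbb E[hA_k]} .$$

The balancing equations give $\mathbb E[hA_k]=\mathbb P(E)/\{(K+1)c_k\}\in(0,\infty)$. So $P'$ is well defined and belongs to $\mathcal P$. Since $c_khA_k\le1$,

$$\mathbb E\rho_k=1,\qquad0\le\rho_k\le(K+1)/\delta. \tag{6}$$

The distribution $P'$ is a mixture of the distributions $R$ over the event $E$. Hence $P'(f)$ strictly exceeds the supremum in the theorem. We obtain a contradiction by showing that $P'\in\mathcal N_\tau(P)$.

**Part 2: its source distributions.** Multiplying $P'$ by $\lambda_k$ and normalizing gives

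$$P'_k=\mathbb E[\rho_k\,(R\circ\lambda_k)].$$

The data $D=(Z_1,\dots,Z_N)$ have density proportional to $\prod_i\lambda_{k(i)}(z_i)$ with respect to $P^{\otimes N}$. Therefore $\sum_jr_{k,j}(D)\delta_{Z_j}$ is the conditional expectation of $\sum_{i:k(i)=k}\delta_{Z_i}$ given the permutation-invariant events. The variable $\rho_k$ is a symmetric function of $D$. Lemma A.1 thus gives

$$P'_k\ge\frac{N_k}{N_k+1}Q_k,\qquad\text{where}\quad Q_k=\mathbb E\Big[\rho_k\,\frac1{N_k}\sum_{i:k(i)=k}\delta_{Z_i}\Big].$$

In particular, $d_{\rm TV}(P'_k,Q_k)\le1/(N_k+1)$.

**Part 3: indistinguishability.** We use an entropy argument as in [7]. By (6), the law with density $\rho_k$ has relative entropy at most $\log\{(K+1)/\delta\}$ with respect to $P^{(tn)}$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. The distribution $Q_k$ is the average of the $N_k$ marginals belonging to source $k$. By convexity,

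$$N_k\,\mathrm{KL}(Q_k\,\|\,P_k)\le\log\{(K+1)/\delta\}.$$

Compare both $P'^{(n)}$ and $P^{(n)}$ with $\bigotimes_kQ_k^{\otimes n_k}$. Subadditivity of total variation and Pinsker's inequality give

$$
\begin{aligned}
d_{\rm TV}(P'^{(n)},P^{(n)})&\le\sum_k\frac{n_k}{N_k+1}+\Big\{\frac12\sum_kn_k\mathrm{KL}(Q_k\,\|\,P_k)\Big\}^{1/2}\\
&\le\frac Kt+\Big\{\frac K{2t}\log\frac{K+1}\delta\Big\}^{1/2}\le\frac{\tau^2}2+\frac\tau2\le\tau .
\end{aligned}
$$

Here we used $\log\{(K+1)/\delta\}\ge1$. This is the required contradiction. $\square$

#### A.2.3 Proof of Theorem 2.4

**Part 1: conformal validity.** Hold the $m$ batches fixed and permute the tuple $(z,D)$. Neither the function $G$ nor the distribution $R=R_{z,D}$ changes. The $W$-weighted average of (4) is therefore $\alpha R(G)/\max\{\alpha,R(G)\}\le\alpha$. Now apply Lemma 2.1(iii).

**Part 2: efficiency.** Fix $P$ and $z$, and let $G_0=(\bar\psi_P-\tau)_+$. For $P'\in\mathcal N_\tau(P)$ we have $\bar\psi_{P'}\ge G_0$ pointwise. Validity at $P'$ gives $P'(G_0)\le\alpha$. By Theorem 2.2 with $\delta=\tau$, the event $E=\{R(G_0)>\alpha\}$ has probability at most $\tau$.

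Let $V=R\big((G-G_0)_+\big)$. For every fixed point $y$, Hoeffding's inequality gives

$$\mathbb E\{G(y)-G_0(y)\}_+\le\mathbb P\Big(\frac1m\sum_i\psi(y;D^i)>\bar\psi_P(y)+\tau\Big)\le e^{-2m\tau^2}\le\alpha\tau .$$

Since $R$ is independent of the batches, $\mathbb EV\le\alpha\tau$.

Outside $E$, we have $R(G)\le\alpha+V$, so the fraction in (4) is at least $1-V/\alpha$. As $0\le G\le1$,

$$\psi^{\rm c}(z)\ge G(z)-\mathbf 1_E-V/\alpha .$$

Finally, $\mathbb EG(z)\ge\bar\psi_P(z)-2\tau$. Taking expectations gives $\bar\psi^{\rm c}_P(z)\ge\bar\psi_P(z)-4\tau$, which is (2). $\square$

#### A.2.4 Proof of Corollary 2.5

Suppose that $|P'(f)-P(f)|>2\xi$. Then the event $\{|\widehat\mu-P(f)|\le\xi\}$ has probability at least $4/5$ under $P^{(n)}$ and at most $1/5$ under $P'^{(n)}$. Thus $P'\notin\mathcal N_{1/2}(P)$. Apply Theorem 2.2 with $\tau=1/2$ to $f$ and to $-f$. $\square$

#### A.2.5 Proof of Theorem 3.1

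Let $\mathcal Z=\{b,v_1,\dots,v_K\}$ and $H=\alpha K^2$. For a small $\eta>0$, put

$$\lambda_k(b)=1,\qquad\lambda_k(v_k)=H,\qquad\lambda_k(v_l)=\eta\quad(l\ne k).$$

**Part 1: the competitor.** Let $\psi$ exclude $b$ exactly when every source $k$ returns $v_k$, and never exclude any other point. Consider a target with masses $p$ at $b$ and $q_k$ at $v_k$. If any of these is zero, the miscoverage is zero. Otherwise it is at most

$$p\prod_k\Big(1+\frac p{Hq_k}\Big)^{-1}\le\frac{H}{\sum_k1/q_k}\le\frac H{K^2}=\alpha,$$

where we used $\sum_kq_k\le1$ and the Cauchy–Schwarz inequality. So $\psi$ is valid.

**Part 2: conformal predictors.** Let $P$ be uniform on $\{v_1,\dots,v_K\}$. We may assume $t\le K$, since the bound is trivial otherwise. As $\eta\to0$, the data equal, with probability tending to one, the tuple $D_0$ in which every source $k$ returns only $v_k$. In particular, $\bar\psi_P(b)\to1$.

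Consider the distinct rearrangements of $(b,D_0)$. Each arises from the same number of permutations. The original arrangement has weight $H^{tK}$. The $tK$ arrangements obtained by exchanging $b$ with one calibration point have weight $H^{tK-1}$. Every other arrangement has a factor $\eta$ in its weight. Hence (3) implies

$$\psi^{\rm c}(b;D_0)\le\alpha\{1+tK/H+o(1)\}=\alpha+t/K+o(1),$$

uniformly over conformal predictors and $t\le K$. Taking $\eta$ small proves both bounds. Substituting them into (2) and letting $\gamma\to0$ gives the bound on $t^*(K)$. $\square$

#### A.2.6 Proof of Theorem 3.2

**Part 1: estimation gives an optimal predictor.** Suppose that $\mathbb E|\widehat p-P(b)|\le\xi$ for all $P$, and let $g(p)=\min\{1,\alpha/p\}$, with $g(0)=1$. Exclude $b$ with probability $\alpha g(\widehat p)/(\alpha+\xi)$, and exclude nothing else. This predictor is valid because

$$P(b)\,g(\widehat p)\le\alpha+|\widehat p-P(b)|.$$

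Since $g$ is $(1/\alpha)$-Lipschitz, the predictor is $(2\xi/\alpha)$-optimal at $b$.

**Part 2: recovery defeats conformal predictors.** Let $P(b)=\alpha/2$, and let $Z_0$ be the test point. Suppose that a permutation-invariant event $E$ differs from $\{Z_0=b\}$ with probability at most $\gamma$. By Lemma 2.1(i), every conformal predictor satisfies

$$P(b)\,\bar\psi^{\rm c}_P(b)\le\mathbb E[\psi^{\rm c}\mathbf 1_E]+\gamma\le\alpha\{P(b)+\gamma\}+\gamma .$$

Hence $\bar\psi^{\rm c}_P(b)\le\alpha+4\gamma/\alpha$.

**Part 3: proof of (i).** Use one block with $T=\{b\}$, on the space consisting of $a$, $b$ and the internal points. Take the largest $L$ with $39L^2\ell^2\le K$. Then $L/(52\ell^2)\ge c\sqrt K/\log^3K$ for a universal $c>0$ and all large $K$. Lemma A.3(a) and Part 1 give an $\varepsilon$-optimal predictor for large $K$.

Let $P$ put mass $\alpha/2$ on $b$, mass $L^{-8}$ on each internal point, and the rest on $a$. Lemma A.3(b) applies. Except with probability $L^{-6}$, the test point is $a$ or $b$, and so does not affect the internal counts. On the event in the lemma, the pooled sample then determines how many calibration points equal $b$. Subtracting this from the pooled count at $b$ recovers $\mathbf 1\{Z_0=b\}$. Part 2 applies with $\gamma=11/L$.

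**Part 4: proof of (ii).** Concatenate blocks $i=1,2,\dots$ with common points $a$ and $b$. The terminal set $T_i$ consists of $b$ and all internal points of earlier blocks. Let $\mathcal Z$ be the union of all these points.

Put $\gamma=\alpha\varepsilon/4$. Choose the lengths successively, with $L_{i+1}\ge2L_i$, so large that Lemma A.3 applies with $t=1$ and

$$|T_i|/\ell_i\le i^{-2},\qquad10|T_i|/L_i\le\gamma2^{-i-1}.$$

Applying Part 1 to the last complete block gives $\varepsilon_K\to0$. Before the first block is complete, use $\psi\equiv0$.

Let $P$ put mass $\alpha/2$ on $b$, mass $L_i^{-8}$ on each internal point of block $i$, and the rest on $a$. The internal points of block $i$ have total mass at most $|T_i|L_i^{-6}\le L_i^{-5}/2$. Those of block $i$ and all later blocks therefore have total mass at most $L_i^{-5}$. So the hypotheses of Lemma A.3(b) hold for every block. With probability at least $1-\gamma/2-L_1^{-5}\ge1-\gamma$, its conclusion holds for all blocks and $Z_0\in\{a,b\}$.

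On this event, pool the test point with blocks $1,\dots,i$. Only block $i$ contributes observations at its own internal points. These counts determine its contribution at every point of $T_i$. Subtracting that contribution gives the counts on $T_i$ for the pool of the test point and blocks $1,\dots,i-1$. Repeating this down to the first block recovers $\mathbf 1\{Z_0=b\}$.

Part 2 now proves the bound whenever $K$ is at the end of a block. For any other $K$, extend the predictor to the end of the current block by ignoring the extra observations. It remains conformal by Lemma 2.1(iii), so the same bound holds. $\square$

### A.3 Limitations

The bounds on $t^*(K)$ differ by a factor of order $\log K$, and we have not optimized their dependence on $\varepsilon$. Against uniformly optimal competitors, we place the exponent of $K$ between $1/2$ and $1$ but do not determine it. The lower bounds are worst-case constructions with very uneven weights.

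The weights are assumed known up to normalization. The results are statistical: evaluating $R_{z,D}$ involves permanents, and we make no claim about running time.
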